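# When Does SGD with Multi-Hurst Fractional Noise Have a Continuous-Time Limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) has been modeled by a differential equation driven by fractional Brownian motion with a different Hurst exponent $H_i$ in each coordinate. For state-dependent noise, standard theory covers this equation only when all exponents exceed $1/4$, and its SGD recursion only when all are at least $1/2$. We give necessary and sufficient conditions for both, for smooth bounded coefficients and arbitrary exponents in $(0,1)$. The piecewise-linear approximations of the equation converge if and only if the $i$-th and $j$-th noise fields commute whenever $H_i+H_j\le 1/2$. If this fails, no smooth consistent one-step scheme converges, even after renormalizing the drift. The SGD recursion converges if and only if two stronger first-order identities hold.

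## 1 Introduction

Continuous-time models are a standard tool in the analysis of SGD [1]. To account for temporal correlation in the gradient noise, several authors have replaced Brownian motion by fractional Brownian motion (FBM) [2], [3]. Tan et al. [3] report that the Hurst exponent varies across the coordinates of a network, and they base a generalization bound on the equation

$$\mathrm dw_t=-\mu(w_t)\,\mathrm dt+\sigma(w_t)\,\mathrm d\Gamma_H(t).\tag{1}$$

Here $\Gamma_H$ has independent components with exponents $H_1,\dots,H_n$. They identify SGD at learning rate $\eta$ with the recursion

$$w_{k+1}=w_k-\eta\mu(w_k)+\sigma(w_k)\big(\Gamma_H((k+1)\eta)-\Gamma_H(k\eta)\big),\tag{2}$$

and prove that (2) converges to (1) when $\sigma$ is constant. For general $\sigma$ they appeal to rough path theory, because most of the measured exponents exceed $1/4$. This raises a question: *for which $\sigma$ and $H$ does the continuous-time model exist, and for which is it the limit of the recursion?*

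Earlier results fall into three groups. The first concerns general coefficients. Piecewise-linear approximations converge when all exponents exceed $1/4$ [4], [5]. The threshold $H_i+H_j>1/2$ for a single Lévy area follows from the two-dimensional Young estimate in [5], and Brownian motion can be lifted jointly with one very rough component [6]. For a common exponent $H\le1/4$ the area diverges [4], and a limit in law appears if the noise is scaled down [7]. Abstract lifts exist for all exponents [8], but they involve arbitrary choices.

The second group assumes that all fields commute, and then every exponent is allowed [9]–[11]. The third concerns discretization. Recursion (2) converges for $H>1/2$ [12] and can fail for $H<1/2$ [13]. A modified Euler scheme [14] converges for $H>1/3$ [15]. None of these results covers a system in which several very rough coordinates interact with smoother ones.

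We answer the question for every Hurst vector. Theorem 1 shows that the only obstruction to (1) is a non-commuting pair with $H_i+H_j\le1/2$. No further condition involves the drift or three or more coordinates, although iterated integrals of arbitrarily high order are needed as $\min_iH_i\to0$. Theorem 2 gives the exact criteria for (2) and for the modified Euler scheme.

Our proof borrows two ideas. One is to bound iterated integrals inductively through the Gaussian Poincaré inequality, as in Linares et al. [16] and, for rough paths, Gassiat and Klose [17]. The other is Davie's bisection estimate [18]. We add the observation that the derivative with respect to one noise is only as rough as the noises that fail to commute with it. We also add a blow-up argument that turns tightness of a scheme into moment bounds.

Section 2 collects notation, Section 3 gives the criteria, and Section 4 applies them. The lemmas are proved in the Appendix.

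## 2 Preliminaries

### 2.1 Fractional Brownian Motion

Let $\Gamma^1,\dots,\Gamma^n$ be independent FBMs with exponents $H_i\in(0,1)$. Put $\Gamma^0_t=t$ and $H_0=1$, and write $\Delta^i_k=\Gamma^i_{(k+1)\eta}-\Gamma^i_{k\eta}$. For a scalar exponent $H$, the increments have covariance

$$r_H(m)=\tfrac12\eta^{2H}\big(|m+1|^{2H}-2|m|^{2H}+|m-1|^{2H}\big).$$

If $H\ge1/2$, then $r_H\ge0$. If $H<1/2$, then $-r_H(m)\asymp\eta^{2H}|m|^{2H-2}$ for $m\ne0$, and $\sum_m r_H(m)=0$.

For a step function $F$, let $|F|_H^2$ be the variance of its integral against an FBM of exponent $H$. Thus

$$|F|_H^2=c_H\int|\hat F(\xi)|^2|\xi|^{1-2H}\,\mathrm d\xi.\tag{3}$$

If $F=F_k$ on $[k\eta,(k+1)\eta)$ and $H<1/2$, the properties of $r_H$ give

$$|F|_H^2=\sum_{k<l}|r_H(l-k)|\,|F_l-F_k|^2,\tag{4}$$

where $k,l$ range over all integers.

We write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm and use two standard facts about polynomials $Q$ in Gaussian variables [19]. First, all $L^p$ norms are equivalent, with constants depending only on $p$ and the degree. In particular $\|QQ'\|\le C\|Q\|\,\|Q'\|$. Second, the Poincaré inequality states that

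$$\|Q-\mathbb EQ\|^2\le\sum_{i=1}^n\mathbb E\,|D^iQ|_{H_i}^2.\tag{5}$$

Here $D^iQ$ is the Malliavin derivative. For a polynomial in the grid increments, it is the step function with values $\partial Q/\partial\Delta^i_k$.

### 2.2 Vector Fields

Let $V_0=-\mu$, and let $V_1,\dots,V_n$ be the columns of $\sigma:\mathbb R^d\to\mathbb R^{d\times n}$. We identify vector fields with first-order differential operators and set

$$\nabla_iV_j=(DV_j)V_i,\qquad [V_i,V_j]=\nabla_iV_j-\nabla_jV_i,\qquad J_h=\tfrac12\sum_{i\ge1:\,H_i=h}\nabla_iV_i .$$

## 3 Methodology

### 3.1 Problem Setup

**Assumption 1.** The fields $V_0,\dots,V_n$ belong to $C_b^\infty$, that is, they are bounded together with all their derivatives.

This assumption is in force throughout. Time-dependent coefficients are covered by adding time as a coordinate.

A *scheme* is a recursion

$$w_{k+1}=\psi(w_k,\Delta_k)+\sum_a\eta^aU_a(w_k),\qquad \psi(x,\Delta)=x+\sum_{i=0}^n\Delta^iV_i(x)+O(|\Delta|^2).$$

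The first sum runs over finitely many distinct exponents $a>0$, and $U_a\in C_b^\infty$. We require $\psi(x,\Delta)-x$ to be smooth, with all derivatives bounded when $\Delta$ is bounded. Three schemes are of particular interest:

- The *Wong–Zakai scheme* applies the time-one flow of $\sum_i\Delta^i_kV_i$. It solves (1) with the noise interpolated linearly.
- The *SGD recursion* is (2).
- The *modified Euler scheme* adds $\sum_h\eta^{2h}J_h(w_k)$ to (2).

Let $w^\eta\in C([0,T])$ interpolate the points $(k\eta,w_k)$ linearly. A scheme *converges* if, for every $w_0$, $w^\eta$ converges uniformly in probability as $\eta\to0$. It is *tight* if, for every $w_0$, the laws of $w^\eta$ are tight along every sequence $\eta\to0$.

The criteria involve three conditions, each an identity on $\mathbb R^d$:

- **(A)** $[V_i,V_j]=0$ whenever $H_i+H_j\le1/2$.
- **(B)** $\nabla_iV_j=0$ whenever $H_i+H_j\le1/2$, including the case $i=j$.
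- **(C)** $J_h=0$ for every $h<1/2$.

Note that (B) implies (A).

### 3.2 Expansion of a Scheme

Treat $\Delta^i_k$ and $\eta^a$ as formal variables of *weight* $H_i$ and $a$, respectively. The weights of monomials form a locally finite set $\Lambda\subset[0,\infty)$.

Let $\Phi_{k,l}$ be the map $w_k\mapsto w_l$. The Taylor series of $f\circ\Phi_{k,l}$ in these variables has the form

$$S_{k,l}f=\sum_{\lambda\in\Lambda}S^\lambda_{k,l}f,\qquad S^0_{k,l}=1,$$

where the random differential operator $S^\lambda_{k,l}$ collects the monomials of weight $\lambda$. The chain rule gives $S_{k,l}=S_{k,m}S_{m,l}$ for $k\le m\le l$. For $\lambda>0$ it also gives

$$S^\lambda f=\sum_{q\ge1}\frac1{q!}\sum_{\substack{\lambda_1+\dots+\lambda_q=\lambda\\ \lambda_1,\dots,\lambda_q>0}}D^qf\,\big(S^{\lambda_1}\mathrm{id},\dots,S^{\lambda_q}\mathrm{id}\big).\tag{6}$$

We only use weights $\lambda<4$. The operators involved then lie in a fixed finite-dimensional space, on which we choose a Euclidean norm. Each $S^\lambda_{k,l}$ is a Gaussian polynomial of bounded degree. By self-similarity, multiplying $\eta$ by $c$ multiplies $S^\lambda_{k,l}$ by $c^\lambda$, jointly in law. For real times we write $S^\lambda(s,t)=S^\lambda_{\lfloor s/\eta\rfloor,\lfloor t/\eta\rfloor}$.

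The first lemma reduces our question to the bound

$$\|S^\lambda_{k,l}\|\le C\big((l-k)\eta\big)^\lambda\qquad(\lambda<4,\ k<l,\ \eta>0).\tag{7}$$

**Lemma 1.** *The following hold for every scheme.*

*(a) If it is tight, then (7) holds.*

*(b) If it converges, then for each $\lambda<4$, $S^\lambda_{0,N}$ with $\eta=1/N$ converges in $L^2$ as $N\to\infty$.*

*(c) Suppose that (7) holds and that each $S^\lambda(s,t)$ converges in $L^2$ to some $\bar S^\lambda(s,t)$ as $\eta\to0$. Then the scheme converges. Almost surely, its limit is the only continuous path from $w_0$ such that, uniformly over rational $s<t$ in $[0,T]$,*

$$w_t=\sum_{\lambda<4}\bar S^\lambda(s,t)\,\mathrm{id}\,(w_s)+O(|t-s|^2).\tag{8}$$

We compare $S$ with the series $Z_{k,l}=\exp\big(\sum_i(\Gamma^i_{l\eta}-\Gamma^i_{k\eta})V_i\big)$, graded in the same way. Clearly $Z$ satisfies (7). The one-step discrepancy

$$P^\lambda(\Delta_k)=(S^\lambda_{k,k+1}-Z^\lambda_{k,k+1})\,\mathrm{id}$$

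is a polynomial in $\Delta_k$ with vector-field coefficients and no linear term. The *defect weight* $\theta\in(0,\infty]$ is the least $\lambda$ such that $P^\lambda\ne0$, or $[V_i,V_j]\ne0$ for some pair with $H_i+H_j=\lambda$.

For the Wong–Zakai scheme $P=0$, so $\theta>1/2$ is equivalent to (A).

For the other two schemes, $\theta>1/2$ is equivalent to (B). Indeed, each term of degree $q\ge2$ in $Z_{k,k+1}\mathrm{id}$ is a multiple of

$$\Delta^{i_1}_k\cdots\Delta^{i_q}_k\,V_{i_1}\cdots V_{i_{q-2}}\big(\nabla_{i_{q-1}}V_{i_q}\big).$$

Under (B), these terms and the corrections $\eta^{2h}J_h$ vanish up to weight $1/2$. Conversely, if $\theta>1/2$ and $H_i+H_j\le1/2$, then both $\nabla_iV_j+\nabla_jV_i$ and $[V_i,V_j]$ vanish.

**Lemma 2.** *A tight scheme satisfies (A). A convergent scheme satisfies $\theta>1/2$.*

The next two lemmas show that the only other obstruction lies in the means.

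**Lemma 3.** *Let $\theta>1/2$ and $\lambda\le1$. For the Wong–Zakai and modified Euler schemes, $\mathbb ES^\lambda_{k,l}=\mathbb EZ^\lambda_{k,l}$. For the SGD recursion, if $J_h=0$ for all $h<\lambda/2$, then*

$$\mathbb ES^\lambda_{k,l}=\mathbb EZ^\lambda_{k,l}-(l-k)\eta^\lambda J_{\lambda/2}.$$

**Lemma 4.** *Let $\theta>1/2$. Suppose that $\mathbb E(S^\lambda_{k,l}-Z^\lambda_{k,l})$ vanishes for $\lambda<1$ and equals $(l-k)\eta U$ for $\lambda=1$, where $U$ is a fixed vector field. Then the hypotheses of Lemma 1(c) hold. For the given noise, the limits $\bar S^\lambda$ depend only on $V_0+U,V_1,\dots,V_n$.*

### 3.3 Convergence Criteria

**Theorem 1.** *For any $H\in(0,1)^n$, the following are equivalent:*

1. *Condition (A) holds.*
2. *The Wong–Zakai scheme converges.*
3. *At least one scheme is tight.*

*Proof.* Lemmas 3, 4 and 1(c) show that 1 implies 2. Convergence implies tightness, and Lemma 2 shows that 3 implies 1. ∎

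Under (A), we call the Wong–Zakai limit the *solution* of (1). It is uniquely characterized by (8). If all exponents exceed $1/4$, then (A) is vacuous and we recover the rough path solution of [4], [5].

**Theorem 2.** *For any $H\in(0,1)^n$:*

1. *The modified Euler scheme converges if and only if (B) holds. Its limit is the solution of (1).*
2. *The SGD recursion converges if and only if (B) and (C) hold. Its limit is the solution of (1) with $-\mu$ replaced by $-\mu-J_{1/2}$.*

*Proof.* Sufficiency and the form of the limits follow from Lemmas 3, 4 and 1(c), with $U=0$ and $U=-J_{1/2}$, respectively. Condition (B) is necessary by Lemma 2.

Suppose that the SGD recursion converges and (C) fails. Take the least $h<1/2$ with $J_h\ne0$. For $\eta=1$, Lemma 3 gives $\mathbb ES^{2h}_{0,N}=-NJ_h+O(N^{2h})$. This contradicts Lemma 1(a). ∎

**Remark 1.** The term $J_{1/2}$ is the usual Itô correction for the Brownian coordinates. With a common exponent, part 1 gives convergence of the modified Euler scheme for all coefficients when $H>1/4$, and shows that this range cannot be enlarged.

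**Remark 2.** When a criterion fails, the proof of Lemma 1 gives non-convergence for a nonempty open set of initializations. For the three named schemes with real-analytic coefficients, this set has full Lebesgue measure.

## 4 Case Studies

### 4.1 Coordinatewise Noise

In [3], the diffusion coefficient has one entry per coordinate. In that setting the criteria say which weights each noise amplitude may depend on.

**Corollary 1.** *Let $\sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with all $\sigma_i>0$.*

1. *Condition (A) holds if and only if $\partial_i\sigma_j=0$ for all $i\ne j$ with $H_i+H_j\le1/2$.*
2. *The SGD recursion converges if and only if, in addition, $\partial_i\sigma_i=0$ whenever $H_i<1/2$.*
3. *Under (A), the solution almost surely satisfies $\dim_{\rm haus}w([0,T])\le\dim_{\rm haus}\Gamma_H([0,T])$.*

*Proof.* The first two parts follow from $\nabla_iV_j=\sigma_i(\partial_i\sigma_j)e_j$.

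For the third, note that every nonconstant monomial in the $i$-th coordinate of $S\,\mathrm{id}$ contains some $\Delta^i_k$ or $\Delta^0_k$. It therefore has weight at least $H_i$. By (7), (8) and the Borel–Cantelli lemma on dyadic intervals, the $i$-th coordinate of $w$ is $(H_i-\varepsilon)$-Hölder for every small $\varepsilon>0$.

Sort the exponents increasingly and fix $k$. The image of an interval of length $\tau$ is covered by $C\prod_{i\le k}\tau^{H_i-H_k}$ cubes of side $\tau^{H_k-\varepsilon}$. Hence

$$\dim_{\rm haus}w([0,T])\le\min\Big\{d,\ \min_k\frac{1+\sum_{i\le k}(H_k-H_i)}{H_k}\Big\}.$$

The right side equals $\dim_{\rm haus}\Gamma_H([0,T])$ almost surely [20]. ∎

Part 3 is the inequality taken as Assumption 5 in [3].

### 4.2 One Rough Coordinate

It is not enough that most exponents exceed $1/4$. Suppose that $H_1=0.2$ and all other exponents equal $0.3$. In the diagonal model, no scheme is tight once a single other amplitude depends on the first weight. On the other hand, if $H_1=0.01$ and all other exponents are at least $1/2$, then (1) has a solution for every $\sigma$.

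### 4.3 Cancellation and Rigidity

Take $d=1$ and $\sigma(w)=(\cos w,\sin w)$. Then $[V_1,V_2]=1$ and $\nabla_1V_1=-\nabla_2V_2\ne0$. If $H_1=H_2$, the SGD recursion converges exactly when this exponent exceeds $1/4$. If $H_1\ne H_2$, it converges exactly when both are at least $1/2$. An arbitrarily small change of one exponent can therefore destroy the limit.

At the other extreme, suppose that all $H_i\le1/4$ and that $\sigma$ has rank $d$ everywhere. Then (B) forces $\sigma$ to be constant. In this regime, the convergent case found in [3] is the only one.

## 5 Conclusion

The multi-Hurst model exists exactly when the noise fields commute for every pair with $H_i+H_j\le1/2$. The SGD recursion has a limit under the stronger conditions (B) and (C). These are statements about the fractional-noise model, whose fit to actual gradient noise we have not examined. Sharp rates, dependent noise components and criteria for one fixed initialization remain open.

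## Appendix

We begin with a form of Davie's estimate [18].

**Lemma 5.** *Let $N\eta\le c$, and suppose that $\|S^\lambda_{k,l}\|\le(c(l-k)/N)^\lambda$ for $0<\lambda<4$ and $0\le k<l\le N$. Then there is a random $K\ge1$ with $\mathbb P(K>R)\le CR^{-4}$ and the following property. Whenever $\delta=cK\sqrt{(l-k)/N}\le\delta_0$,*

$$|S^\lambda_{k,l}|\le\delta^\lambda\ \ (0<\lambda<4),\qquad |D\Phi_{k,l}|_\infty\le2,\qquad \Big|f\circ\Phi_{k,l}-\sum_{\lambda<4}S^\lambda_{k,l}f\Big|_{C^1}\le C_f\,\delta^4,$$

*for $f=\mathrm{id}$ and for $f\in C_b^\infty$. The positive constants $C,C_f,\delta_0$ do not depend on $c,N,\eta$.*

*Proof.* Let $K_0\ge1$ be the least number such that $|S^\lambda_{k,l}|\le(cK_0\sqrt{(l-k)/N})^\lambda$ on all dyadic blocks and $|\Delta^i_k|\le(cK_0/\sqrt N)^{H_i}$ for all $i,k$. By Markov's inequality, a given block of length $2^j$ forces $K_0>R$ with probability at most $CR^{-4}(2^j/N)^2$. There are at most $N/2^j$ such blocks, so $\mathbb P(K_0>R)\le CR^{-4}$.

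Any interval is a union of at most two blocks of each length. Multiplying their series and summing geometric series gives the first bound with $K=CK_0$.

Put $\Psi_{k,l}=\sum_{\lambda<4}S^\lambda_{k,l}\mathrm{id}$. This map is $C^2$-close to the identity when $\delta$ is small. Taylor's formula and (6) give

$$\Big|f\circ\Psi_{k,l}-\sum_{\lambda<4}S^\lambda_{k,l}f\Big|_{C^1}\le C_f\,\delta^4.\tag{9}$$

Applying this on $[k,m]$ to the functions $S^\lambda_{m,l}\mathrm{id}$ yields $|\Psi_{m,l}\circ\Psi_{k,m}-\Psi_{k,l}|_{C^1}\le C_1\delta^4$.

Let $e_{k,l}=|\Phi_{k,l}-\Psi_{k,l}|_{C^1}$. For a single step, Taylor's formula gives $e_{k,l}\le C_1\delta^4$ after enlarging $C_1$. We prove $e_{k,l}\le6C_1\delta^4$ by induction on $l-k$. Take $m=\lfloor(k+l)/2\rfloor$ and write

$$\Phi_{k,l}-\Psi_{k,l}=(\Phi_{m,l}-\Psi_{m,l})\circ\Phi_{k,m}+(\Psi_{m,l}\circ\Phi_{k,m}-\Psi_{m,l}\circ\Psi_{k,m})+(\Psi_{m,l}\circ\Psi_{k,m}-\Psi_{k,l}).$$

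For small $\delta_0$, this gives $e_{k,l}\le\frac54(e_{k,m}+e_{m,l})+C_1\delta^4$. The values of $\delta^4$ on the two halves sum to at most $\frac23\delta^4$, which closes the induction. The remaining claims follow from this bound and (9). ∎

### Proof of Lemma 1

**(a)** Let $\hat S$ be the series for $\eta=1$, and put

$$\rho(N)=\max_{0<\lambda<4}\|\hat S^\lambda_{0,N}\|^{1/\lambda}.$$

By scaling and stationarity, (7) says that $\rho(N)/N$ is bounded. Suppose that it is not. Choose a sequence of $N$ along which $\rho(N)/N\to\infty$ and $\rho(m)/m\le\rho(N)/N$ for all $m\le N$.

The variables $Y_N^\lambda=\hat S^\lambda_{0,N}/\rho(N)^\lambda$, $0<\lambda<4$, are bounded in every $L^p$, and the largest of their $L^2$ norms is $1$. Along a subsequence they converge jointly in law to a nonzero family $(Y^\lambda)$. Let $\lambda$ be the least weight for which $Y^\lambda$ is not almost surely zero. Choose $w_0$ and $f\in C_b^\infty$ such that $Y^\lambda f(w_0)$ is not almost surely zero. This is possible for every $w_0$ outside the common zero set of the coefficients of the operators in the support of $Y^\lambda$.

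Fix $c>0$ and run $N$ steps with $\eta=c/\rho(N)$. Then $N\eta\to0$, and our choice of $N$ gives

$$\|S^\nu_{k,l}\|\le(\eta\rho(l-k))^\nu\le(c(l-k)/N)^\nu .$$

Thus Lemma 5 applies. Realize the noise by rescaling the one that defines $\hat S$. On $\{cK\le\delta_0\}$ we obtain

$$c^{-\lambda}\big(f(w_N)-f(w_0)\big)=\sum_{0<\nu<4}c^{\nu-\lambda}Y^\nu_Nf(w_0)+O(c^{4-\lambda}K^4).$$

Let $N\to\infty$ and then $c\to0$. The right side converges in law to $Y^\lambda f(w_0)$. For each fixed $c$, the left side tends to zero in probability, by tightness and $N\eta\to0$. This is a contradiction.

**(b)** By (a), (7) holds. If the claim fails, there are $N,N'\to\infty$ for which the differences $Y_N^\nu$ between the series on $[0,1]$ with steps $1/N$ and $1/N'$ converge in law to a nonzero family.

Run the scheme on $[0,c]$ with steps $c/N$ and $c/N'$. Jointly in law, the two series differ by $c^\nu Y^\nu_N$. Lemma 5 applies to both runs, with a constant multiple of $c$. Subtract their expansions and argue as in (a). The left side now tends to zero because the scheme converges.

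**(c)** Apply Lemma 5 on a grid interval containing $[0,T]$, with $c$ a fixed constant, for two small step sizes $\eta,\eta'$. Work on the event that both values of $K$ are at most $R$.

On this event the two paths have a common modulus of continuity. Moreover, every $\Phi_{k,l}$ is a composition of boundedly many maps with $\delta\le\delta_0$. It therefore has a Lipschitz constant $C_R$ independent of the step size.

Let $t_a=a/q$ with $q$ large, and let $\eta,\eta'\le1/q$. Replace the maps of one run by those of the other, one interval $[t_a,t_{a+1}]$ at a time. Lemma 5 and the Lipschitz bound give

$$\max_a\big|w_{\lfloor t_a/\eta\rfloor}-w'_{\lfloor t_a/\eta'\rfloor}\big|\le C_R\sum_a\Big(q^{-2}+\sum_{\lambda<4}\big|S^\lambda(t_a,t_{a+1})-S'^\lambda(t_a,t_{a+1})\big|\Big).$$

Let $\eta,\eta'\to0$, then $q\to\infty$, then $R\to\infty$. This shows that $w^\eta$ is uniformly Cauchy in probability.

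Finally, take a sequence $\eta\to0$ along which the paths, and the series at rational times, converge almost surely. By Fatou's lemma, $\liminf K<\infty$ almost surely, so Lemma 5 passes to the limit and gives (8). Any other continuous path satisfying (8) can take the place of $w'$ in the telescoping estimate, with $\bar S$ in place of $S'$. This proves uniqueness. ∎

### Proof of Lemma 2

By (6), $S_{k,k+1}$ and $Z_{k,k+1}$ agree below weight $\theta$, and differ at weight $\theta$ by the vector field $P^\theta(\Delta_k)$. Multiply the one-step exponentials by the Baker–Campbell–Hausdorff formula. A bracket of length at least three and weight at most $\theta$ vanishes, because its innermost bracket has weight below $\theta$. Therefore, for every scheme,

$$S^\lambda_{k,l}=Z^\lambda_{k,l}\qquad(\lambda<\theta),\tag{10}$$

and, if $\theta$ is finite,

$$S^\theta_{0,N}-Z^\theta_{0,N}=\sum_{\substack{i<j\\H_i+H_j=\theta}}A^{ij}[V_i,V_j]+\sum_{k<N}P^\theta(\Delta_k),\tag{11}$$

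where $A^{ij}=\frac12\sum_{k<l<N}(\Delta^i_k\Delta^j_l-\Delta^j_k\Delta^i_l)$.

There is nothing to prove if $\theta>1/2$. So let the scheme be tight with $\theta\le1/2$, and set $\eta=1$. Reversing the order of the increments preserves their law. It changes the sign of the first sum in (11) and fixes the second, so the two sums are orthogonal. Distinct $A^{ij}$ are orthogonal by the symmetries $\Gamma^i\mapsto-\Gamma^i$. By (7), each of these orthogonal pieces has squared norm $O(N^{2\theta})$.

*The brackets.* We have $A^{ij}=\sum_lF_l\Delta^j_l$, where $F$ depends only on $\Gamma^i$ and

$$F_l-F_k=\tfrac12\big(\Gamma^i_l-\Gamma^i_k+\Gamma^i_{l+1}-\Gamma^i_{k+1}\big).$$

The covariance formula gives $\|F_l-F_k\|^2\ge\frac14(l-k)^{2H_i}$. By (4),

$$\|A^{ij}\|^2\ge c\sum_{m=1}^{N-1}(N-m)m^{2\theta-2}.$$

This is at least of order $N$ if $\theta<1/2$, and of order $N\log N$ if $\theta=1/2$. Hence all brackets in (11) vanish. By the definition of $\theta$, it follows that $P^\theta\neq0$.

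*The local term.* The polynomial $P^\theta$ cannot be constant, since its sum would have size $N$. It has no linear term, so its degree $q$ is at least $2$. Write its top part as $\sum_{|\nu|=q}p_\nu\Delta^\nu$.

The projection of $\sum_kP^\theta(\Delta_k)$ onto the $q$-th Wiener chaos is $\sum_\nu p_\nu Q_\nu$, where $Q_\nu=\sum_k{:}\Delta_k^\nu{:}$ is a sum of Wick products. The $Q_\nu$ are orthogonal. Every exponent involved is below $1/2$, so $\sum_{m\ne0}|r_{H_i}(m)|=1$ and $|r_{H_i}(m)|\le1/2$ for $m\ne0$. Since $q\ge2$,

$$\|Q_\nu\|^2=\nu!\sum_{k,l<N}\prod_ir_{H_i}(k-l)^{\nu_i}\ge N/2.$$

Thus $\theta=1/2$, and (A) holds.

Suppose finally that the scheme converges, and take $\eta=1/N$. For $\nu$ with $p_\nu\ne0$, scaling gives $\|Q_\nu\|^2\ge1/2$. By Lemma 1(b) and (11), $Q_\nu$ converges in $L^2$.

However, its inner product with any ${:}\Gamma^{i_1}_{t_1}\cdots\Gamma^{i_q}_{t_q}{:}$ is a finite sum of terms

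$$\sum_{k<N}\prod_{a=1}^q\mathbb E\big[\Delta^{i_a}_k\Gamma^{i_a}_{t_a}\big].$$

These tend to zero, because $q\ge2$ and $s\mapsto\mathbb E[\Gamma^i_s\Gamma^i_t]$ is continuous and of bounded variation on $[0,1]$. Such Wick products are total in the $q$-th chaos, so the limit of $Q_\nu$ is zero. This contradiction shows that $\theta>1/2$. ∎

### Proof of Lemma 3

By symmetry, only monomials of even degree in each noise component contribute to the mean. At weight at most $1$, the variable $\Delta^0_k$ can only occur alone, and it contributes equally to $S$ and $Z$.

For the Wong–Zakai scheme, two distinct indices in a contributing monomial satisfy $2H_i+2H_j\le1$, so their fields commute. Setting all other variables to zero gives $S=Z$.

For the other two schemes, (B) holds. Put $\chi=1$ for the modified scheme and $\chi=0$ for (2). The fields with $H_i\le1/4$ commute, and their Euler step is their exact flow. Monomials in these components alone therefore agree in $S$ and $Z$. Also, $J_h=0$ for $h\le1/4$.

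Every remaining contributing monomial contains either two increments of a component $j$ with $H_j=h>1/4$, or a correction variable $\eta^{2h}$ with $h>1/4$. Each of these factors has weight above $1/2$, so exactly one occurs. All other indices lie in $I_h=\{i:H_i+h\le1/2\}$.

For $i\in I_h$ and $H_j=h$, we have $\nabla_iV_j=0$ and, by commutation,

$$V_i(\nabla_jV_j)=V_j(\nabla_iV_j)=0.$$

Hence $V_j$ and $J_h$ are constant along the flows indexed by $I_h$. After setting the unused variables to zero, a step is therefore the exact $I_h$-flow followed by $x\mapsto x+\Delta^j_mV_j(x)+\chi\eta^{2h}J_h(x)$. To the required order, the series of the last map is

$$\exp(\Delta^j_mV_j)-\tfrac12(\Delta^j_m)^2\nabla_jV_j+\chi\eta^{2h}J_h.$$

Let $\tilde Z$ denote $Z$ restricted to the indices in $I_h$. Since $V_j$ commutes with $\tilde Z$, the monomials associated with $h$ contribute

$$\sum_{m=k}^{l-1}\tilde Z_{k,m+1}\Big(\chi\eta^{2h}J_h-\tfrac12\sum_{j:H_j=h}(\Delta^j_m)^2\nabla_jV_j\Big)\tilde Z_{m+1,l}$$

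to $S_{k,l}-Z_{k,l}$. The middle factor is independent of the outer ones and has mean $(\chi-1)\eta^{2h}J_h$. This vanishes if $\chi=1$. If $\chi=0$, the hypothesis leaves only $2h=\lambda$, and then only the constant terms of the outer factors contribute. ∎

### Proof of Lemma 4

We prove (7) and $L^2$ convergence together, by induction on $\lambda\in\Lambda\cap[0,4)$. Weight zero is trivial. Assume both claims below weight $\lambda$, and put $L=N\eta$.

*Step 1: regularity of the derivative.* Fix $i\ge1$, and let $\kappa$ be the least positive element of $\Lambda$ with $\kappa+H_i>1/2$. Give $V_i$ the weight $H_i$ and put

$$F_k=\frac{\partial S^\lambda_{0,N}}{\partial\Delta^i_k},\qquad G_k=\big(S_{0,k}V_iS_{k,N}\big)^\lambda\qquad(0\le k<N).$$

The one-step error

$$\frac{\partial S^{\nu+H_i}_{k,k+1}}{\partial\Delta^i_k}-V_iS^\nu_{k,k+1}$$

has norm at most $C\eta^\nu$. Both this error and the commutator $[S^\nu_{k,l},V_i]$ vanish for $\nu<\kappa$. This is immediate for $\nu=0$. Otherwise $\nu+H_i\le1/2$, so (10) applies and all the fields involved commute with $V_i$.

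Now use the identity

$$G_l-G_k=\big(S_{0,k}\,[S_{k,l},V_i]\,S_{l,N}\big)^\lambda.$$

All components of $S$ in it have weight below $\lambda$. The product rule and the induction hypothesis give

$$\|F_k\|\le CL^{\lambda-H_i},\qquad \|F_k-G_k\|\le CN^{-\kappa}L^{\lambda-H_i},\qquad \|F_l-F_k\|\le C\Big(\frac{l-k}N\Big)^\kappa L^{\lambda-H_i}.\tag{12}$$

*Step 2: the variance.* Extend $F$ by zero. We claim that for every $H\in(0,1)$ with $H+\kappa>1/2$,

$$\mathbb E|F|_H^2\le CL^{2(\lambda-H_i+H)}.\tag{13}$$

For $H\ge1/2$, this follows from $r_H\ge0$ and the first bound in (12).

For $H<1/2$, use (4). The coefficients of the pairs with exactly one index in $[0,N)$ sum to $|\mathbf 1_{[0,L)}|^2_H=L^{2H}$. The pairs with both indices inside contribute at most

$$CL^{2(\lambda-H_i)}\,\eta^{2H}N^{1-2\kappa}\sum_{m=1}^Nm^{2H+2\kappa-2}\le CL^{2(\lambda-H_i+H)}.$$

This proves (13). Taking $H=H_i$ and applying (5) gives $\|S^\lambda_{0,N}-\mathbb ES^\lambda_{0,N}\|\le CL^\lambda$.

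*Step 3: the mean.* For $\lambda\le1$, the hypothesis bounds the mean by $CL^\lambda$. For $\lambda>1$, let $b(N)=|\mathbb ES^\lambda_{0,N}|$. Then $b(1)\le C\eta^\lambda$, and splitting the product in two gives

$$b(N)\le b(\lfloor N/2\rfloor)+b(\lceil N/2\rceil)+C(N\eta)^\lambda .$$

Since $\lambda>1$, induction on $N$ yields $b(N)\le C'(N\eta)^\lambda$. Hence (7) holds at weight $\lambda$.

*Step 4: convergence.* Fix $s<t$, and let $F^\eta=D^iS^\lambda(s,t)$. By (12), the induction hypothesis and dominated convergence, $F^\eta$ converges in $L^2(\mathbb P\otimes\mathrm du)$ to

$$\mathbf 1_{[s,t]}(u)\,\big(\bar S(s,u)V_i\bar S(u,t)\big)^\lambda.$$

If $H_i\ge1/2$, then by (3) the $L^2(\mathrm du)$ norm controls $|\cdot|_{H_i}$ on a bounded interval. If $H_i<1/2$, choose $0<H<H_i$ with $H+\kappa>1/2$. By (3) and Hölder's inequality, $|\cdot|_{H_i}$ interpolates between the $L^2(\mathrm du)$ norm and $|\cdot|_H$, and (13) bounds the latter uniformly in $\eta$.

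In either case $\mathbb E|F^\eta-F^{\eta'}|^2_{H_i}\to0$. By (5), the centered part of $S^\lambda(s,t)$ is Cauchy in $L^2$.

For $\lambda\le1$, the mean converges by hypothesis. For $\lambda>1$, divide $[s,t]$ into $q$ equal pieces. Then $S^\lambda(s,t)$ is a polynomial in the lower-weight components of the pieces, plus the sum of their weight-$\lambda$ components. The polynomial converges by induction. The sum has norm at most $Cq^{1-\lambda}$ for small $\eta$. Letting $q\to\infty$ proves convergence.

Step 4 also applies when $\eta$ and $\eta'$ belong to different schemes with the same $V_1,\dots,V_n$ and the same $V_0+U$, because their means at weights $\lambda\le1$ have the same limits. The limits $\bar S^\lambda$ therefore coincide. ∎
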